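# Long-run limits of conditional Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Sequential Monte Carlo (cSMC) is an SMC algorithm whose selection step is perturbed by a reference path. For a fixed number $n$ of observations, the perturbation disappears as the number $N$ of particles grows. We determine what the particles approximate when $n$ grows too and the reference is in equilibrium. For every stationary hidden Markov model, the limit for $n\gg N$ is Kunita's maximal filter, which conditions on the observations and on the infinitely remote past of the signal. Hence cSMC is consistent uniformly in time if and only if this filter is the ordinary one. For ergodic models with integrably bounded weights we also find the limit when $n/N$ converges. It is a mixture of copies of the maximal filter, weighted by Kingman's coalescent. We also give a finite-sample error bound that holds for every Feynman–Kac model and involves only the terms of the asymptotic variance.

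## 1 Introduction

Particle Markov Chain Monte Carlo methods [1] sample the latent path of a Hidden Markov Model (HMM) by running a particle filter inside each iteration. Particle Gibbs uses the cSMC algorithm, in which the current path is kept as one of the particles. The resulting Markov kernel is uniformly ergodic for bounded potentials, and under mixing conditions its rate stays bounded when $N$ is proportional to $n$ [2, 8, 19].

Kuhlenschmidt and Singh [17] studied the particle system itself. They wrote cSMC as SMC with a perturbed Boltzmann–Gibbs transformation and recovered the linear rule from a telescopic decomposition. They also proved that for fixed $n$ the particles obey the same central limit theorem as in SMC. Karjalainen, Lee, Singh and Vihola [13] later obtained time-uniform $L^p$ bounds for this system, for transition densities and potentials bounded above and away from zero.

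Beyond such conditions, most work concerns ordinary SMC. It includes consistency on time average [21], stability of the asymptotic variance [12, 22], time-uniform bounds under Lyapunov conditions [5, 23], and bounds with $N$ growing logarithmically in $n$ [10]. SMC can diverge even when its asymptotic variance is bounded [5].

The central limit theorem of [17] shows that the reference becomes invisible if $N\to\infty$ first. We ask what the particles converge to if $n\to\infty$ first, or if $n$ and $N$ grow together as the linear rule prescribes.

### 1.1 Contributions

We draw the reference from the target, as in a particle Gibbs chain in equilibrium. The particle system is then an exact posterior for its own reference, and the telescopic decomposition becomes a martingale. This gives four results.

- For every Feynman–Kac model, the $L^1$ error is at most $(N+1)^{-1/2}\sum_k\sqrt{v_k}$, where $\sum_kv_k$ is the asymptotic variance (Theorem 5).
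- Under the weight bound used in [17], the mean square error of every bounded path functional has explicit upper and lower bounds of the same form (Theorem 7).
- For every stationary HMM, the particles converge to the maximal filter when $N\to\infty$ and $n/N\to\infty$. This yields a necessary and sufficient condition for time-uniform consistency (Theorem 8 and Corollary 9).
- When $n/N\to\tau$, the limit is an explicit random mixture that interpolates between the ordinary and the maximal filter (Theorem 11).

Section 2 sets up the notation. Sections 3 and 4 study one selection step and the telescopic sum. Section 5 contains the explicit bounds, and Sections 6 and 7 the limit theorems. Section 8 compares the results with earlier work.

## 2 Definitions and notation

Let $(X_k)$ be a Markov chain on a Polish space $\mathcal X$ with initial law $m_0$ and kernel $q$. Let $G_k:\mathcal X\to[0,\infty)$ be potentials with
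$$Z_k=\mathbb E\prod_{j=0}^kG_j(X_j)\in(0,\infty),\qquad Z_{-1}=1.$$
Functions of $x_k$ are also viewed as functions of the path. Put $\Psi_k(\nu)=G_k\nu/\nu(G_k)$, and define path measures by
$$\eta_0=m_0,\qquad \pi_k=\Psi_k(\eta_k),\qquad \eta_{k+1}=\pi_k\otimes q.$$
Throughout, $N\ge1$, $K=N+1$ and $0/0=0$.

**Algorithm 1.** Given a reference $\bar x_{0:n}$ with all $G_k(\bar x_k)>0$, set $\mu_0=m_0$. For $k=0,\dots,n$:

- Draw $N$ independent paths from $\mu_k$, with empirical measure $\hat\eta_k^N$.
- Set $\zeta_k=(N\hat\eta^N_k+\delta_{\bar x_{0:k}})/K$, $\ \hat\pi_k^N=\Psi_k(\zeta_k)$ and $\mu_{k+1}=\hat\pi^N_k\otimes q$.

The map $\hat\eta_k^N\mapsto\hat\pi_k^N$ is the perturbed transformation of [17]. Particle Gibbs draws its next path from $\hat\pi_n^N$.

Under $\mathbb P$, the reference is a random path $\bar X\sim\pi_n$. Let $\mathcal G_k=\sigma(\zeta_0,\dots,\zeta_k)$, with $\mathcal G_{-1}$ trivial. This filtration does not record which particle is the reference.

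Under $\mathbb P^\circ$ we run ordinary SMC, so $\zeta_k$ is the empirical measure of $K$ independent draws from $\mu_k$. If $\zeta_k(G_k)=0$, the system is continued arbitrarily. Put $Z_k^N=\prod_{j=0}^k\zeta_j(G_j)$ and $Z^N_{-1}=1$.

For $0\le k\le n$ define
$$h_k(x)=h_{k,n}(x)=\mathbb E\Big(\prod_{j=k}^nG_j(X_j)\,\Big|\,X_k=x\Big),$$
$$\bar h_k=\frac{h_k}{\eta_k(h_k)},\qquad w_k=\frac{h_k}{\mu_k(h_k)},\qquad W_k=\bar h_k(\bar X_k).$$
Then $Z_n=Z_{k-1}\eta_k(h_k)$, and $\bar X_{0:k}$ has law $\bar h_k\eta_k$.

Let $f$ be a measurable function on $\mathcal X^{n+1}$, bounded unless stated otherwise. Write
$$\varphi_k(x_{0:k})=\mathbb E(f(\bar X)\mid \bar X_{0:k}=x_{0:k}),\qquad \beta_k=\operatorname{Var}\varphi_k(\bar X),\qquad\beta_{-1}=0,$$
choosing $\varphi_k$ with values between $\inf f$ and $\sup f$. In [17], $h_k$ and $\varphi_k$ are called $Q_{k,n}(G_n)$ and $P_{k,n}(f)$. The mean square error is
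$$\mathcal E_n^N(f)=\mathbb E\big(\hat\pi_n^N(f)-\pi_n(f)\big)^2.$$

## 3 The selection step as a Bayes update

The following identity is a form of the extended target of [1] and of the duality formula of [11].

**Lemma 2.** *For $0\le k\le n$ and measurable $F\ge0$,*
$$\mathbb E\,F(\zeta_{0:k},\bar X_{0:k})=\mathbb E^\circ\Big[\frac{Z^N_{k-1}}{Z_{k-1}}\int\zeta_k(dx)\,\bar h_k(x)F(\zeta_{0:k},x)\Big].\tag{1}$$
*Moreover:*

*(i) Given $\mathcal G_k$, the path $\bar X_{0:k}$ has law $h_k\zeta_k/\zeta_k(h_k)$.*

*(ii) Given $\mathcal G_{k-1}$, the path $\bar X_{0:k}$ has law $w_k\mu_k$, and the law of $\zeta_k$ has density $\zeta_k(w_k)$ with respect to its conditional law under $\mathbb P^\circ$.*

*(iii) The measure $(Z^N_{k-1}/Z_{k-1})\mathbb P^\circ$ is a probability under which $\mu_k$ has mean $\eta_k$.*

*Proof.* Let $\mathbb E_x$ refer to Algorithm 1 with reference $x$. We show by induction that
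$$Z_{k-1}\int\eta_k(dx)\,\mathbb E_xF(\zeta_{0:k},x)=\mathbb E^\circ\Big[Z^N_{k-1}\int\zeta_k(dx)F(\zeta_{0:k},x)\Big].\tag{2}$$
Let $\tilde F(\zeta_{0:k-1},x)$ be the mean of $F$ when $\zeta_k$ consists of $x$ and $N$ draws from $\mu_k$. By exchangeability, the right side of (2) is
$$\mathbb E^\circ\Big[Z^N_{k-1}\int\mu_k(dx)\tilde F(\zeta_{0:k-1},x)\Big].$$
This settles $k=0$. For $k\ge1$ we have
$$Z^N_{k-1}\mu_k=Z^N_{k-2}(G_{k-1}\zeta_{k-1})\otimes q,\qquad Z_{k-1}\eta_k=Z_{k-2}(G_{k-1}\eta_{k-1})\otimes q.$$
So (2) follows from the case $k-1$ applied to $G_{k-1}(x_{k-1})\int q(x_{k-1},dx_k)\tilde F$.

Replacing $F$ by $\bar h_kF$ gives (1). Statements (i) and (ii) are read off from (1), and (iii) from (2), using $\mathbb E^\circ(\zeta_k\mid\mathcal G_{k-1})=\mu_k$. ∎

## 4 Telescopic decomposition

The particles up to time $k$ depend on the reference only through $\bar X_{0:k}$. Lemma 2 therefore gives
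$$M_k:=\frac{\zeta_k(h_k\varphi_k)}{\zeta_k(h_k)}=\mathbb E(f(\bar X)\mid\mathcal G_k),\qquad M_{k-1}=\mu_k(w_k\varphi_k),$$
where $M_{-1}=\pi_n(f)$. Thus the telescopic sum of [9, 17], with the reference counted as a particle,
$$\hat\pi_n^N(f)-\pi_n(f)=\sum_{k=0}^nD_k,\qquad D_k=M_k-M_{k-1},$$
is a sum of martingale differences.

Put $V_k=\operatorname{Var}(\varphi_k(\bar X)\mid\mathcal G_k)$ and $V_{-1}=0$. Since $\mathbb EV_k=\beta_k-\operatorname{Var}M_k$,
$$\mathbb EV_k+\mathbb ED_k^2=\mathbb E\operatorname{Var}(\varphi_k(\bar X)\mid\mathcal G_{k-1})=\mathbb EV_{k-1}+\beta_k-\beta_{k-1}.\tag{3}$$

**Lemma 3.** *(a) If $0\le f\le1$, then*
$$\mathbb E|D_k|\le e_k:=K^{-1/4}+2\,\mathbb P(W_k>\sqrt K).$$
*(b) For $k\ge1$,*
$$\mathbb E(D_k^2\mid\mathcal G_{k-1})\ge\frac{V_{k-1}^2}{V_{k-1}+N\operatorname{Var}_{\hat\pi^N_{k-1}}(\varphi_{k-1})}.$$

*Proof.* (a) The function $u=\bar h_k(\varphi_k-M_{k-1})$ satisfies $\mu_k(u)=0$ and $|u|\le\bar h_k$. By (1),
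$$\mathbb E|D_k|=\mathbb E^\circ\Big[\frac{Z^N_{k-1}}{Z_{k-1}}\,|(\zeta_k-\mu_k)(u)|\Big].$$
We truncate the weights, as is done for importance sampling in [6]. Splitting $u$ according to whether $\bar h_k\le\sqrt K$ gives
$$\mathbb E^\circ\big(|(\zeta_k-\mu_k)(u)|\,\big|\,\mathcal G_{k-1}\big)\le K^{-1/4}\mu_k(\bar h_k)^{1/2}+2\mu_k\big(\bar h_k1_{\{\bar h_k>\sqrt K\}}\big).$$
Now apply Lemma 2(iii) and Jensen's inequality.

(b) The variable $T=K\zeta_k(\varphi_{k-1})$ is $\mathcal G_k$-measurable. Given $\mathcal G_{k-1}$, it is the sum of $\varphi_{k-1}(\bar X)$ and $N$ independent terms that are independent of $\bar X$. Its conditional variance is therefore the denominator in (b), and
$$\operatorname{Cov}(D_k,T\mid\mathcal G_{k-1})=\operatorname{Cov}(f(\bar X),T\mid\mathcal G_{k-1})=V_{k-1}.$$
The Cauchy–Schwarz inequality gives the claim. ∎

Part (b) says that in any model, each selection reveals something about the past of the reference. Summing both parts gives our basic estimates.

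**Theorem 4.** *Let $0\le f\le 1$. For $-1\le k\le n$,*
$$\mathcal E_n^N(f)\le\beta_k+\sum_{j=k+1}^ne_j,\tag{4}$$
*and for $0\le k<n$,*
$$\mathbb E\big(\hat\pi^N_n(f)-\varphi_k(\bar X)\big)^2\le\mathcal E^N_n(f)-\beta_k+\frac12\sqrt{\frac K{n-k}}.\tag{5}$$

*Proof.* By orthogonality, $\mathcal E_n^N(f)=\operatorname{Var}M_k+\sum_{j>k}\mathbb ED_j^2$. Since $\operatorname{Var}M_k\le\beta_k$ and $|D_j|\le1$, Lemma 3(a) gives (4).

For (5), put $\Theta=\varphi_k(\bar X)$ and $H_j=\mathbb E\operatorname{Var}(\Theta\mid\mathcal G_j)$. Apply (3) and Lemma 3(b) with $\varphi_k$ as the test function. The denominator in the lemma is at most $K/4$, so Jensen's inequality yields
$$H_j\le H_{j-1}-4H_{j-1}^2/K,\qquad j>k.$$
Hence $1/H_j\ge1/H_{j-1}+4/K$, and $H_n\le K/(4(n-k))$. Finally,
$$\operatorname{Cov}(M_n,\Theta)=\operatorname{Cov}(f(\bar X),\Theta)-\mathbb E\operatorname{Cov}(f(\bar X),\Theta\mid\mathcal G_n)\ge\beta_k-\tfrac12\sqrt{H_n}.$$
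Insert this in $\mathbb E(M_n-\Theta)^2=\mathcal E_n^N(f)+\beta_k-2\operatorname{Cov}(M_n,\Theta)$. ∎

## 5 Explicit error bounds

Put $\psi_k=\bar h_k(\varphi_k-\pi_n(f))$ and $v_k=\eta_k(\psi_k^2)$. The sum $\sum_{k=0}^nv_k$ is the usual asymptotic variance of the SMC estimate of $\pi_n(f)$ [9]. For cSMC its terms control the error at every $N$.

**Theorem 5.** *For all $n$, $N$ and every $\pi_n$-integrable $f$,*
$$\mathbb E\big|\hat\pi_n^N(f)-\pi_n(f)\big|\le\frac1{\sqrt{N+1}}\sum_{k=0}^n\sqrt{v_k}.$$

*Proof.* Apply (1) to $|M_k-\pi_n(f)|$ and to $|M_{k-1}-\pi_n(f)|$. The difference of their expectations is
$$\mathbb E^\circ\Big[\frac{Z^N_{k-1}}{Z_{k-1}}\big(|\zeta_k(\psi_k)|-|\mu_k(\psi_k)|\big)\Big]\le\mathbb E^\circ\Big[\frac{Z^N_{k-1}}{Z_{k-1}}\sqrt{\frac{\mu_k(\psi_k^2)}K}\Big].$$
By Lemma 2(iii) and Jensen's inequality, this is at most $\sqrt{v_k/K}$. Sum over $k$. ∎

**Remark 6.** Ordinary SMC admits no such bound. Take $m_0=\mathcal N(0,1)$, $q(x,\cdot)=\mathcal N(ax,1)$, $G_k(x)=e^{-x^2/2}$ and $f=x_n$. For $a>1$, SMC diverges as $n\to\infty$ for every $N$ [5].

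In this model the Gaussian function $h_k$ has precision at most $1+a^2$, and $x_k$ has variance at most $1+a^2$ under $\eta_k$. Thus $\bar h_k\le2+a^2$. If $s\le1$ is the variance of $x_k$ under $\pi_k$, then $\operatorname{Var}\bar X_k\le s$ and $\operatorname{Var}(\bar X_k\mid\bar X_{k+1})=s/(1+a^2s)$. Neighbours in the Gaussian Markov chain $\bar X$ therefore have squared correlation at most $a^2/(1+a^2)$, so
$$v_k\le(2+a^2)\Big(\frac{a^2}{1+a^2}\Big)^{n-k}.$$
The cSMC error is thus $O(N^{-1/2})$ uniformly in $n$, for every $a$.

For two-sided bounds we use the following assumption, where $qh(z)=\int q(z,dx)h(x)$.

**(B1)** There is a constant $B$ with $\sup h_0\le B\,m_0(h_0)$ and $\sup h_k\le B\inf qh_k$ for $1\le k\le n$.

This is the form in which [17] uses its assumptions. It does not imply that the filter forgets its past; see Remark 12.

**Theorem 7.** *Under (B1), put $\underline\rho=N/(N-1+2B)$ and $\overline\rho=BN/(BN+1)$. Then*
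$$\sum_{k=0}^n\big(1-\overline\rho^{\,n-k}\big)(\beta_k-\beta_{k-1})\ \le\ \mathcal E_n^N(f)\ \le\ \sum_{k=0}^n\big(1-\underline\rho^{\,n-k+1}\big)(\beta_k-\beta_{k-1}).$$

*Proof.* By Lemma 2(i), the law of $\bar X_{0:k-1}$ given $\mathcal G_{k-1}$ has density proportional to $qh_k$ with respect to $\hat\pi^N_{k-1}$. This density is at least $1/B$, so $\operatorname{Var}_{\hat\pi^N_{k-1}}(\varphi_{k-1})\le BV_{k-1}$. Lemma 3(b) and (3) give
$$\mathbb EV_k\le\overline\rho\,\mathbb EV_{k-1}+\beta_k-\beta_{k-1}.$$

For the other direction we use a Jensen step familiar from [2, 17, 19]. Let $w^i,\varphi^i$ be the values of $w_k,\varphi_k$ at the $K$ particles. By Lemma 2(i) and (ii),
$$\mathbb E(V_k\mid\mathcal G_{k-1})=\frac N2\,\mathbb E^\circ\Big(\frac{w^1w^2(\varphi^1-\varphi^2)^2}{w^1+\dots+w^K}\,\Big|\,\mathcal G_{k-1}\Big)\ge\underline\rho\operatorname{Var}(\varphi_k(\bar X)\mid\mathcal G_{k-1}).$$
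Here we bounded $w^1+w^2$ by $2B$ and replaced the other weights by their mean $1$. By (3),
$$\mathbb EV_k\ge\underline\rho\,(\mathbb EV_{k-1}+\beta_k-\beta_{k-1}).$$
Iterate both recursions and use $\mathcal E^N_n(f)=\beta_n-\mathbb EV_n$. ∎

Thus the part of $f$ that is determined much more than $N$ steps before time $n$ contributes its full variance to the error. We now identify this part without assuming (B1).

## 6 The long-run limit

Let $(X_k,Y_k)_{k\in\mathbb Z}$ be a stationary HMM on Polish spaces. The signal has kernel $q$ and marginal $m_0$. Given the signal, the $Y_k$ are independent with densities $g(X_k,\cdot)\ge0$ relative to a $\sigma$-finite measure. Set $G_k=g(\cdot,Y_k)$, and write $p$ for conditional densities of observations, so that
$$h_{k,n}(x)=p(Y_{k:n}\mid X_k=x),\qquad \eta_k(h_{k,n})=p(Y_{k:n}\mid Y_{0:k-1}).$$

Given $Y_{0:n}$, the path $X_{0:n}$ has law $\pi_n$, so we take it as the reference. The preceding results hold conditionally on $Y_{0:n}$. From now on $\mathbb E$ and $\mathcal E_n^N$ also average over the observations, and $f:\mathcal X\to[0,1]$ is applied to the last coordinate.

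Define the *minimal* and *maximal* filters by
$$\pi_n^{\min}=\operatorname{Law}(X_n\mid Y_{-\infty:n}),\qquad \pi_n^{\max}=\operatorname{Law}\Big(X_n\,\Big|\,\bigcap_{m\ge0}\sigma(Y_{-\infty:n},X_{-\infty:n-m})\Big).$$
They go back to Kunita's work on invariant measures of the filter [18]; see also [7]. Put
$$\Gamma(f)=\mathbb E\big(\pi_0^{\max}(f)-\pi_0^{\min}(f)\big)^2.$$
By martingale convergence, $\pi_n(f)-\pi_n^{\min}(f)\to0$ in $L^2$. The particles select the other filter.

**Theorem 8.** *For every stationary HMM:*

*(a) If $N\to\infty$ and $n/N\to\infty$, then $\hat\pi_n^N(f)-\pi_n^{\max}(f)\to0$ in $L^2$.*

*(b) For every $N$ we have $\liminf_{n}\mathcal E_n^N(f)\ge\Gamma(f)$, and*
$$\lim_{N\to\infty}\ \sup_{n\ge0}\ \mathcal E^N_n(f)=\Gamma(f).$$

*Proof.* By the Markov property,
$$\varphi_{n-m}(X_{n-m})=\mathbb E(f(X_n)\mid Y_{-\infty:n},X_{-\infty:n-m}).$$
The second moment $s_m$ of this variable does not depend on $n$. By reverse martingale convergence, $s_m\downarrow s_\infty=\mathbb E[\pi_0^{\max}(f)^2]$. Similarly, $t_n=\mathbb E[\pi_n(f)^2]$ increases to $t_\infty=\mathbb E[\pi_0^{\min}(f)^2]$. Orthogonality gives
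$$\mathbb E\beta_{n-m}=s_m-t_n,\qquad\Gamma(f)=s_\infty-t_\infty,$$
$$\mathbb E\big(\varphi_0(X_0)-\pi_n^{\max}(f)\big)^2=s_n-s_\infty.\tag{6}$$

Next write
$$W_k=\frac{p(Y_{k:n}\mid X_k)}{p(Y_{k:n})}\cdot\frac{p(Y_{k:n})}{p(Y_{k:n}\mid Y_{0:k-1})}.$$
The first factor is finite, with a law depending only on $n-k$. The second has mean at most one. So for fixed $\ell$, the variables $W_k$ with $0\le n-k<\ell$ form a tight family. The sum of the corresponding $\mathbb Ee_k$ is then at most some $\varepsilon_\ell(N)$ that does not depend on $n$ and tends to zero as $N\to\infty$. By (4),
$$\mathcal E^N_n(f)\le\begin{cases}s_\ell-t_n+\varepsilon_\ell(N),&n\ge\ell,\\ \varepsilon_\ell(N),&n<\ell.\end{cases}\tag{7}$$
Hence $\limsup_N\sup_n\mathcal E_n^N(f)\le s_\ell-t_\ell$, which tends to $\Gamma(f)$ as $\ell\to\infty$.

Taking $k=0$ in (5) gives
$$0\le\mathbb E\big(\hat\pi^N_n(f)-\varphi_0(X_0)\big)^2\le\mathcal E_n^N(f)-(s_n-t_n)+\tfrac12\sqrt{K/n}.$$
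Letting $n\to\infty$ completes (b). By (7), for $n\ge\ell$ the right side is at most $s_\ell-s_n+\varepsilon_\ell(N)+\frac12\sqrt{K/n}$. Pass to the limit in (a), let $\ell\to\infty$, and use (6). ∎

**Corollary 9.** *We have $\sup_n\mathcal E_n^N(f)\to0$ for every bounded measurable $f$ on $\mathcal X$ if and only if $\pi_0^{\max}=\pi_0^{\min}$ almost surely. This holds whenever $g>0$ and $\|q^k(x,\cdot)-m_0\|_{\rm TV}\to0$ for $m_0$-almost every $x$.*

*Proof.* The equivalence follows from Theorem 8(b), since countably many test functions determine a probability on $\mathcal X$. Under the two stated conditions, van Handel [20] proved that
$$\bigcap_m\sigma(Y_{-\infty:0},X_{-\infty:-m})=\sigma(Y_{-\infty:0})$$
up to null sets. ∎

## 7 Limit theorem for linearly many particles

We keep the setting of Section 6 and allow the constant in (B1) to depend on the data.

**(B2)** The stationary signal is ergodic. There is a stationary sequence $(B_k)$ with $\mathbb EB_0<\infty$ such that, almost surely, $\sup h_{k,n}\le B_k\inf qh_{k,n}$ for all $n\ge k$.

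Since $m_0=m_0q$, this gives $w_k\le B_k$ for all $k\ge0$. For $m\ge1$ define
$$W_k^{(m)}=\frac{p(Y_{k:k+m}\mid X_k)}{p(Y_{k:k+m}\mid Y_{k-m:k-1})}.$$
This sequence is stationary and ergodic in $k$, and $W_k^{(m)}\le B_k$.

The next lemma shows that it approximates the weight of the reference, even when the particles are far from the ordinary filter. The proof uses an entropy sandwich of the kind introduced by Birch [3].

**Lemma 10.** *Under (B2), the limit $\kappa=\lim_m\mathbb EW_0^{(m)}$ exists in $[1,\infty)$, and*
$$\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \sup_{n,\ m\le k\le n-m}\mathbb E\big|w_k(X_k)-W_k^{(m)}\big|=0.\tag{8}$$

*Proof.* If $R>0$ and $\mathbb E(1/R)\le1$, then
$$0\le\mathbb E(\log R+1/R-1)\le\mathbb E\log R.$$
So $R$ is close to one in probability when $\mathbb E\log R$ is small.

Write $w_k(X_k)/W_k^{(m)}=R_1/(R_2R_3)$, where
$$R_1=\frac{p(Y_{k+m+1:n}\mid X_k,Y_{k:k+m})}{p(Y_{k+m+1:n}\mid Y_{0:k+m})},\qquad R_2=\frac{p(Y_{k:k+m}\mid Y_{0:k-1})}{p(Y_{k:k+m}\mid Y_{k-m:k-1})},\qquad R_3=\frac{\mu_k(h_{k,n})}{\eta_k(h_{k,n})}.$$
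Each satisfies $\mathbb E(1/R_i)\le1$. For $R_1$ and $R_2$, the numerator is the true density given all the conditioning variables that appear. For $R_3$, use (1).

Define
$$d_l=\mathbb E\log\frac{p(Y_0\mid X_{-l},Y_{-l:-1})}{p(Y_0\mid Y_{-l:-1})}\ge0.$$
By stationarity, $\sum_{l=0}^nd_l=\mathbb E\log W_0\le\mathbb E\log B_0$. Thus $\bar d_m=\sum_{l\ge m}d_l$ tends to zero.

For $l'\ge l$, the densities
$$p(Y_0\mid Y_{-l:-1}),\qquad p(Y_0\mid Y_{-l':-1}),\qquad p(Y_0\mid X_{-l},Y_{-l:-1})$$
condition on increasing information, because the last is unchanged by adding earlier observations. The two successive expected log-ratios are therefore nonnegative, and their sum is $d_l$. Factorising $R_1$ and $R_2$ one observation at a time now gives
$$\mathbb E\log R_1\le\bar d_m,\qquad\mathbb E\log R_2\le\bar d_m.$$

For $R_3$, put $l=k-m$ and $S_{j,n}=\zeta_j(h_{j,n})/\mu_j(h_{j,n})$. We have $\zeta_j(h_{j,n})=\zeta_j(G_j)\mu_{j+1}(h_{j+1,n})$, with $h_{n+1,n}=1$. Using this at the horizons $n$ and $k-1$ yields
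$$\mu_k(h_{k,n})=\frac{\mu_l(h_{l,n})}{\mu_l(h_{l,k-1})}\prod_{j=l}^{k-1}\frac{S_{j,n}}{S_{j,k-1}}.\tag{9}$$
The reference is the signal, so Lemma 2(ii) applies at both horizons. For each $S$ in (9) it gives $\mathbb E(1/S)\le1$ and $\mathbb ES\le1+\mathbb EB_0/K$. Hence $0\le\mathbb E\log S\le\mathbb EB_0/K$.

The first factor in (9) is a probability density for $Y_{k:n}$, determined by $Y_{0:k-1}$ and $\mathcal G_{l-1}$. The true density given these and $X_l$ is $p(Y_{k:n}\mid X_l,Y_{l:k-1})$. By Jensen's inequality,
$$\mathbb E\log R_3\le\mathbb E\log\frac{p(Y_{k:n}\mid X_l,Y_{l:k-1})}{p(Y_{k:n}\mid Y_{0:k-1})}+\frac{m\,\mathbb EB_0}K\le\bar d_m+\frac{m\,\mathbb EB_0}K.$$

So $w_k(X_k)/W_k^{(m)}\to1$ in probability, with the uniformity stated in (8). Both variables are at most $B_k$, which proves (8). Applying (8) for two values of $m$ and the same $(N,n,k)$ shows that $\mathbb EW_0^{(m)}$ is a Cauchy sequence. Its limit is at least one because $\mathbb E(1/W_0^{(m)})\le1$. ∎

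In Kingman's coalescent [15], started from singletons, each pair of blocks merges at rate one. At time $t>0$ it has finitely many blocks, whose frequencies $\lambda_i(t)$ sum to one. Its restriction to $\{1,\dots,r\}$ has the law obtained by assigning each index independently to block $i$ with probability $\lambda_i(t)$.

Given $Y_{-\infty:0}$, let $\pi^{(1)},\pi^{(2)},\dots$ be independent draws from the conditional law of $\pi_0^{\max}$. With an independent coalescent, set
$$\Pi_t=\sum_i\lambda_i(t)\,\pi^{(i)}\quad(t>0),\qquad\Pi_0=\pi_0^{\min}.$$

**Theorem 11.** *Assume (B2), and let $n,N\to\infty$ with $n/N\to\tau\in[0,\infty)$. Then*
$$\big(\pi_n(f),\hat\pi^N_n(f)\big)\overset d\to\big(\pi_0^{\min}(f),\Pi_{\kappa\tau}(f)\big),\qquad\mathcal E_n^N(f)\to(1-e^{-\kappa\tau})\,\Gamma(f).$$

*Proof.* *Step 1: reduction to time zero.* Put $\theta=\varphi_0$ and $\Theta=\theta(X_0)$. Apply (4), given $Y_{0:n}$, to the path function $(f-\theta+1)/2$. As in (7),
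$$\mathbb E\big(\hat\pi_n^N(f)-\hat\pi_n^N(\theta)\big)^2\le s_\ell-s_n+4\varepsilon_\ell(N),\qquad n\ge\ell.$$
The left side therefore tends to zero, and it suffices to study $\hat\pi_n^N(\theta)$.

*Step 2: one step of the moments.* Fix $r\ge1$, and let $c$ denote constants depending only on $r$. Put
$$\mathcal H_k=\mathcal G_k\vee\sigma(Y_{0:n}),\qquad M_k(i)=\mathbb E(\Theta^i\mid\mathcal H_k),\qquad D_k(i)=M_k(i)-M_{k-1}(i).$$
For a partition $\xi$ of $\{1,\dots,r\}$ define $F_k(\xi)=\prod_{I\in\xi}M_k(|I|)$ and
$$A_k(\xi)=\sum_{\{I,J\}\subset\xi}\big(\Theta^{|I|}-M_k(|I|)\big)\big(\Theta^{|J|}-M_k(|J|)\big)\prod_{I'\in\xi\setminus\{I,J\}}M_k(|I'|),$$
where the sum runs over pairs of distinct blocks. If $L$ is the generator of the coalescent on these partitions, then
$$\mathbb E(A_k\mid\mathcal H_k)=LF_k.\tag{10}$$

Condition on $\mathcal H_{k-1}$, and let $b\le B_k$ be the $\mu_k$-essential supremum of $w_k$. We have $D_k(i)=U_i/S$, where
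$$S=\zeta_k(w_k),\qquad U_i=\zeta_k\big(w_k(\theta^i-M_{k-1}(i))\big).$$
By Lemma 2(ii), with the conditioning suppressed,
$$\mathbb E[D_k(i)D_k(j)]=\mathbb E^\circ\frac{U_iU_j}S,\qquad\mathbb E|D_k(i)|^3=\mathbb E^\circ\frac{|U_i|^3}{S^2},$$
$$\mathbb E^\circ[U_iU_j]=\frac1K\,\mathbb E\big[w_k(X_k)(\Theta^i-M_{k-1}(i))(\Theta^j-M_{k-1}(j))\big].$$

Under $\mathbb P^\circ$, both $U_i$ and $S-1$ are averages of $K$ independent centred variables, bounded by $b$ and with variance at most $b$. If $b\le K$, their fourth moments are at most $4(b/K)^2$. Their third absolute moments and $\mathbb P^\circ(S<1/2)$ are then at most $c(b/K)^{3/2}$. Since $|U_i|\le S$,
$$\Big|\frac{U_iU_j}S-U_iU_j\Big|\le2|U_iU_j(S-1)|+1_{\{S<1/2\}},\qquad\frac{|U_i|^3}{S^2}\le4|U_i|^3+1_{\{S<1/2\}}.$$

Expand the product $F_k$ in the increments $D_k(i)$. The linear terms have conditional mean zero, and terms of degree three or more are controlled by third moments. Hence
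$$\Big|\mathbb E\Big(F_k-F_{k-1}-\frac{w_k(X_k)A_{k-1}}K\,\Big|\,\mathcal H_{k-1}\Big)\Big|\le\frac{cB_k}K\min\Big\{1,\sqrt{\frac{B_k}K}\Big\}.\tag{11}$$
For $b>K$ this bound is immediate. By dominated convergence, the right side has mean $o(1/K)$, uniformly in $k$.

*Step 3: averaging along the reference.* We claim that
$$\max_{0\le k\le n}\mathbb E\Big|\frac1K\sum_{j=0}^k\big(w_j(X_j)-\kappa\big)A_{j-1}\Big|\to0.\tag{12}$$
We have $n=O(K)$ and $|A_j|\le c$. By Lemma 10 it suffices to prove (12) for each fixed $m$, with $C_j=W_j^{(m)}-\mathbb EW_0^{(m)}$ in place of $w_j(X_j)-\kappa$. The $2m$ indices not covered by (8) contribute $O(m/K)$.

Cut the sum into blocks of a fixed length $s$. An incomplete block contributes $O(s/K)$. In a block starting at $j_0$, write
$$\sum_jC_jA_{j-1}=A_{j_0-1}\sum_jC_j+\sum_jC_j(A_{j-1}-A_{j_0-1}).$$
The first term has $L^1$ norm $o(s)$ as $s\to\infty$, by the ergodic theorem.

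For the second term, note that $\mathbb E(|D_j(i)|\mid\mathcal H_{j-1})=\mathbb E^\circ|U_i|\le\sqrt{b/K}$. Thus $\mathbb E|A_j-A_{j-1}|\le c\sqrt{\mathbb EB_0/K}$. The $C_j$ are uniformly integrable and the $A_j$ are bounded. So for fixed $s$, the second term tends to zero in $L^1$, uniformly over the blocks. There are $O(K/s)$ blocks, and letting $K\to\infty$ and then $s\to\infty$ proves (12).

*Step 4: identification.* Put $u_k=\mathbb E(F_k\mid Y_{0:n})$. By (10), (11) and (12),
$$\max_{0\le k\le n}\mathbb E\Big|u_k-u_{-1}-\frac\kappa K\sum_{j=0}^kLu_{j-1}\Big|\to0.$$
Compare $u_k$ with $(\mathrm{Id}+\kappa L/K)^{k+1}u_{-1}$ by the discrete Gronwall inequality. This gives $\mathbb E|u_n-e^{\kappa\tau L}u_{-1}|\to0$.

At the partition into singletons, $u_n=\mathbb E(\hat\pi^N_n(\theta)^r\mid Y_{0:n})$. Shift time so that $n$ becomes $0$. By (6) and martingale convergence,
$$u_{-1}(\xi)\to\prod_{I\in\xi}\mathbb E\big(\pi_0^{\max}(f)^{|I|}\mid Y_{-\infty:0}\big)\quad\text{in }L^1.$$
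The average of this product over the coalescent at time $\kappa\tau$ is $\mathbb E(\Pi_{\kappa\tau}(f)^r\mid Y_{-\infty:0})$, by the sampling description of the coalescent.

The shifted $\pi_n(f)$ is a function of the observations and converges to $\pi_0^{\min}(f)$ in $L^2$. Hence all mixed moments of the bounded pair in the theorem converge, which proves convergence in distribution. Finally, $r=2$ gives
$$\mathcal E_n^N(f)=\mathbb E[\hat\pi_n^N(f)^2]-t_n\to e^{-\kappa\tau}t_\infty+(1-e^{-\kappa\tau})s_\infty-t_\infty=(1-e^{-\kappa\tau})\Gamma(f).\qquad∎$$

**Remark 12.** Consider a classical example going back to Blackwell and Kaijser; see [7]. Let $\omega_k$ be independent fair signs, $X_k=(\omega_{k-1},\omega_k)$ and $Y_k=\omega_{k-1}\omega_k$. The signal mixes perfectly in two steps.

Here $h_{k,n}=2^{-(n-k)}G_k$ and $qh_{k,n}$ is constant. So (B1) and (B2) hold with $B=2$, and $\kappa=2$. For $f=1_{\{\omega_n=1\}}$ we have $\pi_n(f)=1/2$, whereas $\pi_n^{\max}(f)=f(X_n)$. Theorems 8 and 11 give
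$$\mathcal E_n^N(f)\to\tfrac14(1-e^{-2\tau})\qquad\text{as }n,N\to\infty,\ n/N\to\tau\in[0,\infty].$$

## 8 Discussion

The central limit theorem of [17] and Theorem 8 concern the two orders of the limits in $N$ and $n$. The resulting filters agree exactly when the remote past of the signal adds nothing to the observations about the present state. Theorem 11 describes the passage from one to the other, which takes place in the regime $N\propto n$ recommended in [2, 17, 19].

The closest earlier result is the time-uniform bound of [13, Theorem 6.1]. It covers every reference path and every $L^p$ norm, but needs strong mixing. Theorems 4, 5 and 8 need no mixing, compactness, Lyapunov function or bound on the potentials. For ordinary SMC, [21] obtains consistency on time average under additional continuity conditions, whereas Corollary 9 gives it for cSMC at every time.

Kingman's coalescent is known to describe the genealogies of SMC and cSMC after a random time change, under two-sided bounds on the potentials and transition densities [4, 16]. Those bounds force $\Gamma=0$, so the limiting filter carries no trace of the genealogy. Theorem 11 assumes no forgetting, identifies the deterministic rate $\kappa$, and gives the law of the particle measure itself.

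The results also describe the particle Gibbs chain. Since $\hat\pi_n^N(f)=\mathbb E(f(\bar X)\mid\mathcal G_n)$ for fixed data, $\mathcal E_n^N(f)$ is its lag-one autocovariance in equilibrium. The case $n\gg N$ arises with backward sampling, which has the same forward pass and, under strong mixing, can mix in $O(\log n)$ iterations at fixed $N$ [14].

Two restrictions remain. First, the reference is drawn from $\pi_n$. A reference law with density at most $C$ multiplies the upper bounds by $C$, but we make no claim for individual paths. Second, Sections 6 and 7 assume that the observations come from the model. It would be interesting to identify the long-run limit under misspecification, where Theorem 4 still applies.

## References

1. C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72 (2010).
2. C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24 (2018).
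3. J. J. Birch. Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.* 33 (1962).
4. S. Brown, P. A. Jenkins, A. M. Johansen, J. Koskela. Simple conditions for convergence of sequential Monte Carlo genealogies with applications. *Electron. J. Probab.* 26 (2021).
5. M. Caffarel, P. Del Moral, L. de Montella. On the mathematical foundations of Diffusion Monte Carlo. arXiv:2402.04642.
6. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).
7. P. Chigansky, R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.* 20 (2010).
8. N. Chopin, S. S. Singh. On particle Gibbs sampling. *Bernoulli* 21 (2015).
9. P. Del Moral. *Feynman–Kac Formulae.* Springer, 2004.
10. P. Del Moral, M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.
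11. P. Del Moral, R. Kohn, F. Patras. On particle Gibbs samplers. *Ann. Inst. H. Poincaré Probab. Statist.* 52 (2016).
12. R. Douc, E. Moulines, J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* 24 (2014).
13. J. Karjalainen, A. Lee, S. S. Singh, M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.
14. J. Karjalainen, A. Lee, S. S. Singh, M. Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
15. J. F. C. Kingman. The coalescent. *Stochastic Process. Appl.* 13 (1982).
16. J. Koskela, P. A. Jenkins, A. M. Johansen, D. Spanò. Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Ann. Statist.* 48 (2020).
17. B. Kuhlenschmidt, S. S. Singh. Stability of conditional Sequential Monte Carlo. arXiv preprint, 2018.
18. H. Kunita. Asymptotic behavior of the nonlinear filtering errors of Markov processes. *J. Multivariate Anal.* 1 (1971).
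19. F. Lindsten, R. Douc, E. Moulines. Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* 42 (2015).
20. R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37 (2009).
21. R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* 119 (2009).
22. N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.* 23 (2013).
23. *A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models.* arXiv:2612.36283.
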